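# A Dichotomy for Exact SMT Encodings of Dynamic Values: From Lists with Length to Datatypes and Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamil Kumaran, Lööw, and Gardner verify an exact encoding of dynamically typed symbolic expressions into SMT-LIB. It uses sequences, higher-order coercions, and quantified recursive guards that discard solver values with no source counterpart. We determine how much of this is necessary for the data-structure core of their language: null, Booleans, naturals, user-defined datatypes, and lists with cons, head, tail, length, and finitely many type tests. Rationals and string operations are excluded. Call $\mathsf{List}(\tau)$ an *obstruction* if $\tau$ has at least two values and its values have bounded nesting depth. We prove that: (1) guards, quantifiers, and higher-order coercions can always be eliminated from the encoding of these primitives; (2) sequences can be eliminated too, leaving plain datatypes and linear integer arithmetic, if closing the types in use under intersection and element types produces no obstruction; (3) otherwise, there is no first-order interpretation in datatypes and linear integer arithmetic, even with quantified guards and several codes per value; and (4) none of membership, concatenation, indexing, slicing, or reversal can be added as a primitive in (2). In this precise sense, lists of arbitrary values are easier to encode than lists of Booleans.

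## 1 Introduction

A compositional symbolic execution (CSE) engine relies on a translation from its own expressions to those of an SMT solver. The strongest translations are *exact*: they fix a representation of source values and reproduce each operation on it. An exact translation preserves both sat and unsat answers, and remains correct under quantifiers and inside recursive definitions.

Tamil Kumaran, Lööw, and Gardner [1] verify such a translation for a dynamically typed language. Their target is considerably richer than quantifier-free datatypes with linear arithmetic. We ask whether it has to be. The question has two parts (Secs. 1.1 and 1.2), and we answer both for the data-structure core of the language (Sec. 1.3).

### 1.1 Representability Gap

The sort that represents dynamic values in [1] also contains junk, such as a list with a negative "natural" deep inside it. Queries exclude junk by *representability guards*, whose definitions are recursive and quantify over sequence positions. Type tests on lists bring further quantifiers, and coercions between list sorts map a $\lambda$-term over a sequence. A bijective representation would need no guards, but it is useful only if the operations remain simple terms.

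*Previous work.* Dminor [2] also represents dynamic values by one universal sort. Monotonicity analysis [3] removes some sort guards, but preserves only satisfiability. Bijective numberings of datatypes [4] have no junk, but their pairing functions lie outside linear arithmetic.

### 1.2 Sequence Gap

Sequences provide a length operation, which ordinary datatypes lack. They also cause the slow queries reported in [1, Sec. 7.2]: to satisfy a lower bound on a length, the solver builds a sequence that long. The faster encoding discussed there treats length as uninterpreted, and is used only for lists whose contents are unconstrained.

*Previous work.* Decision procedures for datatypes with size constraints [7, 8], and the abstraction-refinement solver DueList [9], reason about length by transforming the formula at hand. They do not supply a fixed representation in which length is a term. We know of no earlier construction of a junk-free one in datatypes and linear arithmetic, and of no lower bound.

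### 1.3 Contributions

We work with the values and primitives of Sec. 3.1, which omit rationals and string operations. We fix a finite *vocabulary* of types, closed under intersection and element types.

**Guard-free encoding (Sec. 4).** For every vocabulary, we give an SMT sort in bijection with the values, on which every primitive is a quantifier-free term. Sequences are used only for obstructions, and no datatype recurses through a sequence. Unlike the encoding of [1], ours depends on the vocabulary.

**Matching lower bound (Secs. 5.1–5.3).** A vocabulary with an obstruction has no first-order encoding in any family of datatypes over linear integer arithmetic. So for this target there is no middle ground: either a bijective quantifier-free encoding exists, or guards, quantifiers, and non-unique codes together do not suffice.

**Further list operations (Sec. 5.4).** For the same target, adding membership, concatenation, indexing, or slicing rules out every first-order encoding. Adding reversal rules out every bijective quantifier-free one.

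## 2 Overview

Consider trees $U ::= \mathsf{leaf}(\mathbb N) \mid \mathsf{node}(U,U)$. The following map is a bijection $U\to U\times U$, and both of its directions are quantifier-free terms:

$$
\begin{aligned}
\mathsf{leaf}(n)&\mapsto(\mathsf{leaf}(2n),\mathsf{leaf}(0)),\\
\mathsf{node}(\mathsf{leaf}(n),\mathsf{leaf}(0))&\mapsto(\mathsf{leaf}(2n+1),\mathsf{leaf}(0)),\\
\mathsf{node}(s,t)&\mapsto(s,t)\quad\text{otherwise.}
\end{aligned}
$$

A pair $(m,p)\in\mathbb N\times U$ can therefore represent the list of $m+1$ trees obtained by splitting $p$ repeatedly. Every nonempty list has exactly one code. The length is stored in the code, yet no invariant relates it to the contents.

Three difficulties remain. First, lists are themselves values, so decoding must terminate: a careless choice of bijections produces a code satisfying $x=[x]$. Second, element types such as $\delta ::= \mathsf z\mid\mathsf s(\delta)$ have no evident pairing. We solve both problems with a quantifier-free successor that enumerates an entire sort of decorated trees. Third, taking a tail can change which type tests a list passes, so we cut each list where the type of its suffixes changes.

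For the lower bound, we show that any encoding of $\mathsf{List}(\mathsf{Bool})$ must give every such list a code of bounded height. These codes are just tuples of integers, and linear arithmetic cannot define finite sets of exponential size.

Table 1 gives some instances of the dichotomy. The last row arises because $\mathsf{List}^3(\delta)\cap\mathsf{List}^4(\delta)$ consists of the lists of lists of empty lists, which are lists of naturals written in unary.

| Type tested | Encodable in datatypes and linear integer arithmetic? |
|---|---|
| $\mathsf{List}^k(\mathsf{Val})$, any $k$ | Yes, bijectively and without quantifiers |
| $\mathsf{List}^k(\delta)$, $k\le 3$ | Yes, bijectively and without quantifiers |
| $\mathsf{List}(\mathsf{Bool})$ or $\mathsf{List}(\mathsf{Nat})$ | No, even in full first-order logic |
| $\mathsf{List}^4(\delta)$ | No, even in full first-order logic |

*Table 1. Here $\delta$ is the only declared datatype. It is recursive and has no list-typed fields.*

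## 3 Background: Values and Encodings

### 3.1 Source

Fix finitely many algebraic data types (ADTs) $\delta$, each with at least one value. Following [1], values and types are

$$
v ::= \mathsf{null}\mid b\mid n\mid[\vec v]\mid c(\vec v),\qquad
\tau ::= \mathsf{Val}\mid\mathsf{Null}\mid\mathsf{Bool}\mid\mathsf{Nat}\mid\mathsf{List}(\tau)\mid\delta\mid\bot .
$$

Constructor arguments must have their declared types. We identify a type with its set of values. We have added the empty type $\bot$, which does not occur in ADT declarations. Strings used only through literals and equality can be treated as one more recursive ADT.

The intersection of two types is a type. We have $\mathsf{Val}\cap\tau=\tau\cap\tau=\tau$ and $\mathsf{List}(\sigma)\cap\mathsf{List}(\tau)=\mathsf{List}(\sigma\cap\tau)$, and all other intersections are $\bot$.

**Definition 3.1 (Vocabulary).** A *vocabulary* $T$ is a finite set of types that is closed under intersection and under $\mathsf{List}(\tau)\mapsto\tau$. It must contain $\mathsf{Null}$, $\mathsf{Bool}$, $\mathsf{Nat}$, $\mathsf{List}(\bot)$, $\mathsf{List}(\mathsf{Val})$, every ADT, and every constructor argument type.

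Any finite set of types generates a vocabulary, since neither closure operation increases the nesting of $\mathsf{List}$. These operations add no expressive power: an intersection is tested by a conjunction, and $x\in\tau$ holds exactly when $[x]\in\mathsf{List}(\tau)$.

The *primitives* of $T$, each with its usual domain, are:

- equality and the constants $\mathsf{null}$, $\mathsf{true}$, $\mathsf{false}$, and $[\,]$;
- $0$, $1$, $+$, and $<$ on naturals;
- cons, head, tail, and length;
- ADT constructors, testers, and selectors;
- the tests $x\in\tau$ for $\tau\in T$.

Null, Booleans, and naturals have *depth* $0$. The depth of a list or constructor value is one more than the maximum depth of its components, where $\max\emptyset=0$. A type is *shallow* if its values have bounded depth.

**Definition 3.2 (Obstruction).** An *obstruction* of $T$ is a type $\mathsf{List}(\tau)\in T$ such that $\tau$ is shallow and has at least two values.

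### 3.2 Target

A *datatype structure* consists of the Booleans, the integers with linear arithmetic, and finitely many well-founded, mutually recursive datatypes over them. Linear arithmetic includes division and remainder by constants. Unit, sums, and products are available as non-recursive datatypes. In Sec. 4 we also allow sorts $\mathsf{Seq}(A)$, with the empty sequence, cons, head, tail, and length.

A map is *explicit* if it is given by a first-order quantifier-free term, possibly with if-then-else, whose value does not depend on underspecified selector applications. An explicit partial map must also have an explicit test for its domain. An *explicit embedding* is an explicit injection with an explicit partial inverse. An *explicit bijection* is a surjective explicit embedding.

We treat $\mathbb N$ as a sort by reading an integer $z$ as $2z$ if $z\ge0$, and as $-2z-1$ otherwise. Linear arithmetic on $\mathbb N$ is then explicit and needs no guard.

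**Definition 3.3 (Explicit Encoding).** An *explicit encoding* of $T$ is a bijection from a target sort $V$ onto $\mathsf{Val}$ under which every primitive is explicit and the inclusion of the naturals is an explicit embedding $\mathbb N\to V$.

**Definition 3.4 (First-Order Encoding).** A *first-order encoding* of $T$ is a surjection onto $\mathsf{Val}$ from a first-order definable set of tuples in a datatype structure, such that the preimage of the graph of each primitive is first-order definable.

The second notion is the usual model-theoretic interpretation. A value may have many codes, and naturals need not be represented by integers. Here a selector applied to the wrong constructor returns a fixed default. SMT-LIB permits this choice, so an exact encoding must be correct for it.

## 4 Upper Bound: A Guard-Free Encoding

### 4.1 An Explicit Successor

A *flat* sort is built from $1$ and $\mathbb N$ using $+$, $\times$, and $\mathsf{Seq}$. Fix finitely many flat sequence sorts, possibly none, and let $B$ be the sum of $\mathbb N$ and these sorts. From now on, flat sorts use only these sequence sorts. Define

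$$U ::= \mathsf{leaf}(B)\mid\mathsf{node}(U,U),\qquad D=\mathbb N\times U\times\{\downarrow,\uparrow\}.$$

A *spanning tree* on a sort consists of a root and an explicit parent map on the other elements, subject to two conditions. Iterating the parent map always reaches the root, and its inverse relation is a finite union of explicit partial maps. We can then order the children of each element so that first child, last child, next sibling, and previous sibling are explicit. The *level* $\mathrm{lv}(a)$ is the distance from $a$ to the root.

**Lemma 4.1 (Spanning Trees).** *Every flat sort has a spanning tree, and so does $U$.*

*Proof.* The unit sort is trivial, and on $\mathbb N$ we use the predecessor. On $A+A'$, make the root of $A'$ a child of the root of $A$. On $A\times A'$, move the first component up to its root, and then the second. On $\mathsf{Seq}(A)$, move the head up to its root, and then drop it. In particular, $B$ has a spanning tree with root $0$, in which $\mathrm{lv}(n)=n$ for $n\in\mathbb N$.

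On $U$, take the root $\mathsf r=\mathsf{leaf}(0)$. Writing $b'$ for the parent of $b\ne0$, define the parent map by

$$
\begin{aligned}
\mathsf{leaf}(b)&\mapsto\mathsf{leaf}(b'), &
\mathsf{node}(\mathsf{leaf}(b),u)&\mapsto\mathsf{node}(\mathsf{leaf}(b'),u),\\
\mathsf{node}(\mathsf{leaf}(0),u)&\mapsto u, &
\mathsf{node}(\mathsf{node}(s,t),u)&\mapsto\mathsf{node}(s,\mathsf{node}(t,u)).
\end{aligned}
$$

Each clause is inverted by finitely many explicit partial maps. Put

$$
\begin{aligned}
w(\mathsf{leaf}(b))&=\mathrm{lv}(b)+1, & w(\mathsf{node}(s,t))&=1+w(s)+w(t),\\
\mathrm{lv}(\mathsf{leaf}(b))&=\mathrm{lv}(b), & \mathrm{lv}(\mathsf{node}(s,u))&=w(s)+\mathrm{lv}(u).
\end{aligned}
$$

Every clause lowers this function $\mathrm{lv}$ by exactly one, and it vanishes only at $\mathsf r$. So we have a spanning tree, and $\mathrm{lv}$ is its level function. ∎

Note that $\mathrm{lv}(t)<w(t)$, and that every $t\in U$ has a child. The *round* of $(n,t,d)\in D$ is $n+\mathrm{lv}(t)$. Let $o=(0,\mathsf r,\downarrow)$.

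**Lemma 4.2 (Successor).** *There is an explicit bijection $\mathsf{succ}:D\to D\setminus\{o\}$ such that $o,\mathsf{succ}(o),\mathsf{succ}^2(o),\dots$ lists all of $D$, in order of non-decreasing round.*

*Proof.* We run iterative deepening [11], with $n$ as the remaining depth budget:

$$
\begin{aligned}
(0,t,\downarrow)&\mapsto(0,t,\uparrow),\\
(n+1,t,\downarrow)&\mapsto(n,\text{first child of }t,\downarrow),\\
(n,t,\uparrow)&\mapsto(n,\text{next sibling of }t,\downarrow)&&\text{if there is one},\\
(n,t,\uparrow)&\mapsto(n+1,\text{parent of }t,\uparrow)&&\text{if }t\text{ is a last child},\\
(n,\mathsf r,\uparrow)&\mapsto(n+1,\mathsf r,\downarrow).
\end{aligned}
$$

The elements of level at most $j$ form a finite tree. Starting at $(j,\mathsf r,\downarrow)$, the first four clauses traverse this tree depth first. They visit each state of round $j$ once and finish at $(j,\mathsf r,\uparrow)$. The last clause then starts round $j+1$. Reading the clauses backwards gives an explicit inverse. ∎

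Write $\prec$ for the resulting order on $D$, which has order type $\omega$. We use it only in proofs.

### 4.2 Absorption

A *polynomial* sort is built from flat sorts and $D$ using $+$ and $\times$. The *$D$-components* of one of its elements are the entries in its $D$ positions.

Each polynomial sort $Y$ has an explicit embedding $\mathsf{pack}:Y\to U$. It sends the unit to $\mathsf{leaf}(0)$, and a natural or sequence $b$ to $\mathsf{leaf}(b)$. Reading directions $d$ as $0$ and $1$, the other cases are

$$
\begin{aligned}
\mathsf{pack}(\mathsf{in}_i\,y)&=\mathsf{node}(\mathsf{leaf}(i),\mathsf{pack}\,y),\\
\mathsf{pack}(y,y')&=\mathsf{node}(\mathsf{pack}\,y,\mathsf{pack}\,y'),\\
\mathsf{pack}(n,t,d)&=\mathsf{node}(\mathsf{leaf}(n),\mathsf{node}(t,\mathsf{leaf}(d))).
\end{aligned}
$$

The next lemma is Hilbert's hotel, arranged so that no component moves upwards in $\prec$.

**Lemma 4.3 (Absorption).** *Let $Y$ be a polynomial sort, and $\iota:D\to Y$ an explicit embedding such that every $D$-component of $\iota(x)$ is $x$ or $o$. Let $Z\subseteq Y\setminus\iota(D)$ have an explicit membership test. Then there is an explicit bijection $\alpha:D\to\iota(D)\cup Z$ such that every $D$-component of $\alpha(x)$ is $\preceq x$.*

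*Proof.* The map $\kappa(m,y)=(m,\mathsf{node}(\mathsf{pack}\,y,\mathsf r),\downarrow)$ is an explicit embedding $\mathbb N\times Y\to D$. The round of $\kappa(m,y)$ is $m+w(\mathsf{pack}\,y)$. This increases strictly with $m$. It also exceeds the round of each $D$-component $(n,t,d)$ of $y$, because $w(\mathsf{pack}\,y)>n+w(t)$. For $z\in Z$, put

$$\alpha(\kappa(0,z))=z,\qquad\alpha(\kappa(m+1,z))=\iota(\kappa(m,z)).$$

Put $\alpha(x)=\iota(x)$ for all other $x$. This is an explicit bijection, and the comparisons of rounds give the required inequalities. ∎

Taking $\iota(x)=(x,o)$, with $Z$ the complement of its image, gives an explicit bijection $\mathsf{split}:D\to D\times D$. Both components of $\mathsf{split}(x)$ are $\preceq x$.

### 4.3 Solving Recursive Equations

A *system* has finitely many variables $X_i$, each with one equation whose right-hand side is $1$, $\mathbb N$, $X_j+X_k$, $X_j\times X_k$, or $X_j^*$ (finite lists). Each variable denotes its set of finite terms, and we require all these sets to be nonempty. A variable is *cyclic* if it can reach a cycle of the dependency graph, and *acyclic* otherwise.

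The *carrier* $[X_i]$ of a cyclic variable is $D$. The carrier of an acyclic variable is the flat sort read off from its equation. Here we read $X_j^*$ as $\mathbb N$ if $X_j$ has exactly one term, and as $\mathsf{Seq}([X_j])$ otherwise. These are the sequence sorts that we put into $B$.

**Proposition 4.4 (Explicit Solutions).** *Each variable of a system is in bijection with its carrier in such a way that injections, pairing, their inverses, cons, head, tail, and length are all explicit.*

*Proof.* Acyclic variables are immediate. Let $\mu(X_i)$ be the least height of a term of $X_i$. For each cyclic $X_i$, we define an explicit bijection $\mathsf{out}_i:D\to Y_i$.

*Products.* Let $Y_i=[X_j]\times[X_k]$. Some factor is cyclic. Let $\iota$ place its argument in that factor and a constant in the other, using $o$ if the other carrier is $D$. Lemma 4.3, with $Z=Y_i\setminus\iota(D)$, gives $\mathsf{out}_i$.

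*Sums and stars.* Let $Y_i=[X_j]+[X_k]$ for a sum, and $Y_i=1+\mathbb N\times D$ for a star. Choose $y_0\in Y_i$ as follows:

- for a star, take the unit;
- for a sum with an acyclic summand, take any element of that summand;
- for a sum of two cyclic variables, take $o$ in a summand of least $\mu$.

The summand not containing $y_0$ is $D$ or $\mathbb N\times D$. Let $\iota(x)$ be $x$ or $(0,x)$ in that summand. Lemma 4.3 gives $\alpha:D\to Y_i\setminus\{y_0\}$. Set

$$\mathsf{out}_i(o)=y_0,\qquad\mathsf{out}_i(\mathsf{succ}\,x)=\alpha(x).$$

For a sum or product, the *parts* of a code $x$ at $X_i$ are the entries of $\mathsf{out}_i(x)$, at their respective variables. For a star $X_j^*$, the unit stands for the empty list. A pair $(m,p_0)$ stands for the list of parts $x_0,\dots,x_m$ at $X_j$, where

$$\mathsf{split}(p_a)=(x_a,p_{a+1})\quad(a<m),\qquad x_m=p_m .$$

For each $m$, this is a bijection $D\to D^{m+1}$.

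We claim that there is no infinite chain of parts through cyclic variables. Codes never increase along a chain, so in an infinite chain they are eventually constant. At a sum or star, every code other than $o$ strictly decreases. A step that keeps the code constant therefore leaves a product, or leaves a sum at $o$ for a summand of least $\mu$. Both kinds of step strictly decrease $\mu$, which proves the claim.

We can thus decode each code to a term by well-founded recursion on parts. Since each $\mathsf{out}_i$ is bijective, induction on terms shows that every term has exactly one code.

The operations on sums and products come from $\mathsf{out}_i$ and its inverse. For stars, we work through $\mathsf{out}_i$. Consing $x$ sends the unit to $(0,x)$, and sends $(m,p)$ to $(m+1,\mathsf{split}^{-1}(x,p))$. Head and tail invert this map, and the length of $(m,p)$ is $m+1$. ∎

### 4.4 Encoding Values and Type Tests

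**Theorem 4.5 (Guard Elimination).** *Every vocabulary $T$ has an explicit encoding. It uses at most one sequence sort for each obstruction of $T$, and no datatype recurses through a sequence sort.*

*Proof.* Let $E=\{\tau:\mathsf{List}(\tau)\in T\}$. This set is closed under intersection and contains $\bot$ and $\mathsf{Val}$. So every list has a least type in $E$ that contains all its elements. Let $L_\tau$ be the set of lists for which this type is $\tau$. Each $L_\tau$ is nonempty: form a list with one element of $\tau\setminus\sigma$ for every $\sigma\in E$ that does not contain $\tau$.

The *classes* are $\mathsf{Null}$, $\mathsf{Bool}$, $\mathsf{Nat}$, the ADTs, and the sets $L_\tau$. They partition $\mathsf{Val}$, and every type in $T$ is a union of classes. For $\sigma\in E$ and a class $C$, let $\sigma\vee C$ be the least member of $E$ containing both. If $v\in C$ and $l\in L_\sigma$, then $v::l\in L_{\sigma\vee C}$.

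Now let $l\in L_\tau$ with $\tau\ne\bot$, and let $l'$ be its longest suffix outside $L_\tau$. Then $l$ is a list $s\in\mathsf{List}(\tau)$ followed by $v::l'$, where $v\in C$, $l'\in L_\sigma$, and $\sigma\ne\tau=\sigma\vee C$. Conversely, every such triple $(s,v,l')$ is the decomposition of exactly one list in $L_\tau$. By induction on the size of values, each class $C$ is therefore in bijection with $X_C$ in the following system:

$$
\begin{gathered}
X_{\mathsf{Null}}=X_{L_\bot}=1,\qquad X_{\mathsf{Bool}}=1+1,\qquad X_{\mathsf{Nat}}=\mathbb N,\qquad S_\tau=\sum_{C\subseteq\tau}X_C\quad(\tau\ne\bot),\\
X_\delta=\sum_{c(\tau_1,\dots,\tau_n):\delta}\ \prod_i S_{\tau_i},\qquad
X_{L_\tau}=\sum_{\sigma\ne\tau,\ \sigma\vee C=\tau}S_\tau^*\times X_C\times X_{L_\sigma}\quad(\tau\ne\bot).
\end{gathered}
$$

Auxiliary variables put this into the form of Sec. 4.3. Apply Proposition 4.4 and take $V=[S_{\mathsf{Val}}]$.

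We can explicitly find the class of a code, and convert between $V$ and the carrier of that class. This gives the type tests, the ADT operations, and the embedding of the naturals. Equality is equality of codes.

To cons $v\in C$ onto $l\in L_\sigma$, push $v$ onto the segment $s$ of $l$ if $\sigma\vee C=\sigma$. Otherwise, form the triple $([\,],v,l)$. Head and tail pop the segment if it is nonempty, and otherwise return $v$ and $l'$. The length of $(s,v,l')$ is $|s|+1+|l'|$. The class of $l'$ has a strictly smaller index in $E$, so this equation unfolds to a finite term.

Finally, a sequence sort arises only from $S_\tau^*$ with $S_\tau$ acyclic and not a singleton. Acyclicity bounds the depth of the values of $\tau$, so $\mathsf{List}(\tau)$ is an obstruction. All these sequence sorts are flat, so no recursion passes through them. ∎

For example, $N\le|l|$ is satisfied by any list in $L_{\mathsf{Val}}$ whose segment is represented by $(N,o)$. Such a code is obtained by applying a fixed term to $N$, so its number of nodes is bounded independently of $N$.

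### 4.5 Expression Satisfiability Check

Expressions in [1] may raise errors and may call recursive logical functions. Their function context $\Psi$ is assumed *valid*, which implies that every call terminates with a value or an error [1, Sec. 4.4].

**Corollary 4.6 (Guard-Free Satisfiability Check).** *Suppose that an expression, its typing environment, and a valid context $\Psi$ use only the types and primitives of $T$, Boolean connectives, matches, calls, and arithmetic on naturals. Then satisfiability of the expression is equivalent to that of a query with no representability guards, whose only quantifiers are in one defining equation per function.*

*If $\Psi$ is empty, the arithmetic is linear, and $T$ has no obstruction, then the query uses only quantifier-free datatypes and linear integer arithmetic.*

*Proof.* Give variables and expressions the sort $1+V$, where the unit means absence or error. Translate each evaluation rule by if-then-else, using Theorem 4.5 for the primitives and integer arithmetic for operations on naturals. The equation for a function follows the evaluation rule for calls, including its type and precondition checks.

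The source functions are total maps into $1+V$, and they satisfy these equations. By induction on terminating evaluations, every solution agrees with them. Assert that the expression yields $\mathsf{true}$ and that the typed variables pass their type tests. Every element of $V$ codes a value, so models of the query correspond to satisfying source interpretations. ∎

## 5 Lower Bound: Obstructions Cannot Be Encoded

From now on $B=\mathbb N$. Let $\mathfrak U$ be the structure consisting of $U$ and $\mathbb N$, with the two constructors and linear arithmetic.

It suffices to rule out encodings in $\mathfrak U$ whose codes are single trees. Indeed, a datatype structure is given by a system without stars. Proposition 4.4 represents it explicitly on polynomial sorts, and $\mathsf{pack}$ embeds tuples of these into $U$. Under this embedding, all its operations are definable in $\mathfrak U$.

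### 5.1 Grafting

For $p\in\{0,1\}^*$, let $x.p$ be the subtree of $x$ reached along $p$, stopping early at a leaf. Let $\mathrm{lab}(u)$ be the label of $u$ if it is a leaf, and $0$ otherwise. A *depth-$k$ formula* is a Boolean combination of the following, with all paths of length at most $k$:

- tests that $x.p$ is a leaf;
- equations $x.p=y.q$;
- Presburger formulas in number variables and terms $\mathrm{lab}(x.p)$.

Fix $k\ge1$, a tree $x$, and parameter trees $\vec y$. Consider the sets of trees

$$P=\{x.p:|p|\le k\},\qquad Q=\{y_j.p:|p|\le k\}.$$

Call a tree *inner* if it is a non-leaf of the form $x.p$ with $|p|<k$. There are fewer than $2^k$ inner trees. Let $K$ be the least set containing $Q$, the leaves in $P$, and both immediate subtrees of each of its inner members. Let $t_1,\dots,t_m$ be the members of $P\setminus K$ that are not inner.

Choose $h\ge1$ and distinct *fresh labels* $a_1,\dots,a_m$ that do not occur in $x$ or $\vec y$. Let $s_i$ be the complete binary tree of height $h$ with every leaf labelled $a_i$. These choices determine a *graft* $\gamma:P\cup Q\to U$ of height $h$:

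$$
\begin{aligned}
\gamma(u)&=u&&\text{for }u\in K,\\
\gamma(t_i)&=s_i,\\
\gamma(\mathsf{node}(u,v))&=\mathsf{node}(\gamma u,\gamma v)&&\text{for inner trees outside }K.
\end{aligned}
$$

**Lemma 5.1 (Grafting).**

1. *The tuples $(x,\vec y)$ and $(\gamma x,\vec y)$ satisfy the same depth-$k$ formulas, for all values of the number variables.*
2. *Let $\vec y$ be empty. Let $\gamma'$ be a graft, and let $\gamma$ be the identity or a graft whose fresh labels are disjoint from those of $\gamma'$. Which depth-$k$ formulas hold of $(\gamma x,\gamma'x)$ does not depend on these choices.*
3. *If $h=1$, then $\gamma x$ is a $\mathsf{node}$-term of height at most $2^k$ over leaves and trees $y_j.p$ with $|p|\le k+2^k$.*

*Proof.* (1) An occurrence of $s_i$ in $\gamma u$ contains the label $a_i$, so it contains or is contained in a grafted copy of $s_i$. Equal finite trees cannot be properly nested, so it is that copy. Replacing each $s_i$ by $t_i$ thus recovers $u$, and $\gamma$ is injective.

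Moreover, $\gamma$ fixes leaves and members of $Q$, and sends non-leaves to non-leaves. Induction on $p$ gives $(\gamma x).p=\gamma(x.p)$ for $|p|\le k$. Hence every atom is preserved.

(2) Leaf tests, labels, and equations within one component are preserved as in (1). It remains to consider equations $\gamma u=\gamma'v$ with $u,v\in P$. Whether $\gamma'v$ contains a fresh label depends only on $v$. If it does, the equation is false. If it does not, then $\gamma'v=v=\gamma v$, and the equation holds exactly when $u=v$.

(3) The recursive definition of $\gamma x$ passes through distinct inner trees before it reaches $K$ or some $t_i$. This gives the height bound. Each non-leaf in $K$ is reached from $Q$ through distinct inner trees, which gives the bound on paths. ∎

Quantifier elimination for term algebras goes back to Mal'cev [13]. We derive the version with arithmetic that we need.

**Lemma 5.2 (Bounded Depth).** *Every first-order formula over $\mathfrak U$ is equivalent to a depth-$k$ formula for some $k$.*

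*Proof.* The graphs of the constructors have this form, and the form is closed under Boolean operations. An existential number quantifier can be absorbed into the Presburger part of each disjunct of a disjunctive normal form.

Consider $\exists x\,\varphi(x,\vec y,\vec z)$ with $\varphi$ of depth $k$. By Lemma 5.1(1) and (3), it is equivalent to a finite disjunction of formulas $\exists\vec z'\,\varphi(t,\vec y,\vec z)$. Here $t$ is built by $\mathsf{node}$ from terms $\mathsf{leaf}(z'_i)$ and $y_j.p$. Following a path in $t$ gives another such term, and equations between such terms decompose into permitted atoms. For example, $\mathsf{node}(t,t')=y.p$ holds exactly when $y.p$ is not a leaf, $t=y.p0$, and $t'=y.p1$. Finally, absorb the quantifiers on $\vec z'$. ∎

A tree of height at most $H$ has a *description* in $\mathbb N^e$, where $e$ depends only on $H$. The description consists of an index for the tree's shape, followed by its labels, padded with zeros. By Lemma 5.2, a definable relation on such trees is a Presburger relation on their descriptions.

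### 5.2 Codes of Bounded Height

Suppose that $T$ has an obstruction. Choose one, $\mathsf{List}(\tau)$, that minimises the maximum depth $d(\tau)$ of a value of $\tau$. We take $d(\bot)=0$.

**Lemma 5.3 (Minimal Obstructions).** *There is an injection $j:\tau\to\mathsf{Nat}^g$, for some $g$, that is first-order definable from the primitives. If $\tau$ is infinite, there is also a definable injection $\mathsf{Nat}\to\tau$.*

*Proof.* We prove this for every shallow $\sigma\in T$ with $d(\sigma)\le d(\tau)$, by induction on $d(\sigma)$. The cases $\bot$, $\mathsf{Null}$, $\mathsf{Bool}$, and $\mathsf{Nat}$ are immediate.

If $\sigma=\mathsf{List}(\sigma')$, then $\sigma'$ has at most one value, by minimality. Length is therefore injective on $\sigma$, and it is bijective when $\sigma$ is infinite.

If $\sigma$ is an ADT, its argument types have smaller depth. Record the index of the constructor and the images of its arguments, padded with zeros. If $\sigma$ is infinite, so is some argument type. Vary that argument and fix the others to obtain an injection from $\mathsf{Nat}$. ∎

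**Lemma 5.4 (Small Codes).** *For any first-order encoding of $T$ by trees in $\mathfrak U$, there is an $H$ such that every natural and every member of $\mathsf{List}(\tau)$ has a code of height at most $H$.*

*Proof.* All grafts in this proof have no parameter trees.

*Naturals.* By Lemma 5.2, choose $k$ such that the following relations have depth $k$: being a code of a natural, coding the same value, and coding naturals in strictly increasing order. Let $x$ code a natural, and take grafts $\gamma,\gamma'$ of height one with disjoint fresh labels.

Both $\gamma x$ and $\gamma'x$ code naturals, by Lemma 5.1(1). By Lemma 5.1(2), the first natural is below the second exactly when the second is below the first. They are therefore equal. Applying Lemma 5.1(2) again shows that $x$ and $\gamma'x$ code the same value. The height of $\gamma'x$ is at most $2^k$. Call such codes of naturals *short*.

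*Lists.* Let $\Lambda(x,\vec z)$ say that $x$ codes a member of $\mathsf{List}(\tau)$ and that $\vec z$ describes a short code of its length. Choose $k'\ge k$ such that $\Lambda$ has depth $k'$, and use $k'$ for all remaining grafts.

For each $n$, let $\psi_n(x,\vec z)$ say that $x$ codes a list $[v_1,\dots,v_n]\in\mathsf{List}(\tau)$ and that $\vec z$ describes short codes of the entries of $j(v_1),\dots,j(v_n)$. This formula has some depth $k_n$. Every code of such a list satisfies $\psi_n$ for some $\vec z$, and $\vec z$ determines the list.

Let $x$ code a member of $\mathsf{List}(\tau)$ of length $n$. Take grafts $\gamma,\gamma'$ of a common height greater than $k_n$, with disjoint fresh labels. By Lemma 5.1(1) applied to $\Lambda$, both $\gamma x$ and $\gamma'x$ code members of $\mathsf{List}(\tau)$ of length $n$.

These two trees differ only by a permutation of labels. The permutation preserves equality of subtrees, and moves only labels that lie deeper than $k_n$. So the trees satisfy $\psi_n$ for the same $\vec z$, and they code the same list.

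Coding the same value is a relation of depth $k'$, whatever $n$ is. By Lemma 5.1(2), it therefore also holds between $x$ and a graft of $x$ of height one. Take $H=2^{k'}$. ∎

### 5.3 The Dichotomy

For a tuple $u$ of naturals, let $\|u\|=1+\max_i u_i$.

**Lemma 5.5 (Linear Bound).** *For every Presburger relation $R\subseteq\mathbb N^d\times\mathbb N^e$, there is a constant $C$ such that $\|v\|\le C\|u\|$ whenever $R(u,v)$ holds and $\{v':R(u,v')\}$ is finite.*

*Proof.* By Ginsburg and Spanier [14], $R$ is a finite union of sets $\{b+\sum_i\lambda_ip_i:\lambda_i\in\mathbb N\}$, where the $p_i$ are finitely many nonzero tuples of naturals. Take one of these sets that contains $(u,v)$. Each $p_i$ has a nonzero entry among its first $d$ coordinates, since otherwise the fibre over $u$ would be infinite. Hence $\sum_i\lambda_i\le d\|u\|$. ∎

**Theorem 5.6 (Dichotomy).** *For a vocabulary $T$, the following are equivalent:*

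1. *$T$ has no obstruction.*
2. *$T$ has an explicit encoding in datatypes and linear integer arithmetic, without sequences.*
3. *$T$ has a first-order encoding in datatypes and linear integer arithmetic.*

*Proof.* Theorem 4.5 gives (1) ⇒ (2), and (2) ⇒ (3) is immediate. Suppose that (3) holds and (1) fails. Pass to $\mathfrak U$, and take $\tau$ and $H$ from Sec. 5.2.

For $v\in\mathsf{Nat}\cup\mathsf{List}(\tau)$, let $\bar v\in\mathbb N^e$ be the lexicographically least description of a code of $v$ of height at most $H$. The map $v\mapsto\bar v$ is injective. It turns every relation on these values that is definable from the primitives into a Presburger relation.

Apply Lemma 5.5 to the maps $n\mapsto2n$ and $n\mapsto2n+1$. Each binary digit of $n$ multiplies $\|\bar n\|$ by at most a constant. So there is an integer $a$ such that

$$\|\bar n\|\le(n+2)^a\quad\text{for all }n.$$

Suppose that $\tau$ is finite, with $q\ge2$ values. Apply Lemma 5.5 to the relation between $n$ and the members of $\mathsf{List}(\tau)$ of length $n$. This gives $q^n\le(C(n+2)^a)^e$ for all $n$, which is false.

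Suppose that $\tau$ is infinite, and let $m=ae+1$. By Lemma 5.3, there is a definable injection $\mathsf{Nat}^m\to\mathsf{List}(\tau)$. Apply Lemma 5.5 to its graph, and count the images of $\{0,\dots,n\}^m$. This gives $(n+1)^{ae+1}\le(C(n+2)^a)^e$ for all $n$, which is also false. ∎

The lower bound uses only the codes of naturals and of members of $\mathsf{List}(\tau)$. For the obstructions defined here, it therefore remains true if rationals, strings, or further operations are added to the source.

### 5.4 Further List Operations

**Corollary 5.7 (Membership).** *No vocabulary has a first-order encoding in which list membership, concatenation, indexing, or slicing is also definable.*

*Proof.* Each of the last three operations defines membership using existential quantifiers. Membership defines $\mathsf{List}(\mathsf{Bool})$ using a universal quantifier. We would obtain a first-order encoding of the vocabulary generated by $T\cup\{\mathsf{List}(\mathsf{Bool})\}$, contrary to Theorem 5.6. ∎

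Reversal needs a different argument.

**Theorem 5.8 (Reversal).** *No vocabulary has an explicit encoding without sequences in which list reversal is also explicit.*

*Proof.* Suppose that there is one. By Proposition 4.4, we may assume that it uses only polynomial sorts and $U$, with $B=\mathbb N$, and that $V$ is flat or equal to $D$. If $V$ is flat, it embeds explicitly into some $\mathbb N^e$. Forming lists of $e+1$ naturals then gives a Presburger injection $\mathbb N^{e+1}\to\mathbb N^e$, which Lemma 5.5 excludes by counting. So $V=D$.

Rotation, $\mathsf{rot}(l)=\mathsf{rev}(\mathsf{head}(l)::\mathsf{rev}(\mathsf{tail}(l)))$, is a fixed term. Hence there is a $C\ge1$ such that the tree in $\mathsf{rot}(x)$ has at most $C$ distinct subtrees that do not occur in the tree in $x$. Choose a prime $n>2^C$, and let $F:D^n\to D$ be the term that forms the list of its arguments.

Let $s_i$ be the complete tree of height $h$ with every leaf labelled $a_i$, and let $x_i=(0,s_i,\downarrow)$. Selectors in $F$ reach only a bounded depth $b$ in its arguments. Take $h>b+C$. Then $F$ never extracts a label $a_i$, so the numbers it computes lie in a finite set that does not depend on these labels. Choose distinct $a_1,\dots,a_n$ outside this set.

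Let $\pi$ be the cyclic relabelling $a_1\mapsto a_2\mapsto\dots\mapsto a_n\mapsto a_1$. It commutes with every step in the evaluation of $F$, including equality tests. So $x=F(x_1,\dots,x_n)$ satisfies

$$\pi x=F(x_2,\dots,x_n,x_1)=\mathsf{rot}(x).$$

Let $t$ be the tree in $x$. Any leaf of $t$ labelled by some $a_i$ lies at depth at least $h-b>C$. By the choice of $C$, there are at most $C$ subtrees $u$ of $t$ for which $\pi u$ is not a subtree of $t$.

Call a subtree $u$ *stable* if every $\pi^ju$ is a subtree of $t$. Each unstable subtree has an image $\pi^ju$ among those $C$ exceptions, so unstable subtrees have at most $C$ different heights. Subtrees of stable trees are stable. The unstable subtrees along any branch therefore form an initial segment of length at most $C$. It follows that every subtree at depth at least $C$ is stable, and that there are at most $2^C$ maximal stable subtrees.

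Now $\pi$ permutes the maximal stable subtrees. Its order is a prime greater than their number, so it fixes each of them. Thus no stable subtree contains a label $a_i$, and neither does $t$. We conclude that $\mathsf{rot}(x)=\pi x=x$. This is impossible, because $x$ codes a list of $n\ge3$ distinct values. ∎

All these operations can still be defined as logical functions, and Corollary 4.6 then applies to them.

## 6 Related Work

*Explicit bijections.* Blass [5] introduced "very explicit" bijections between tree types, and Fiore and Leinster [6] explained a general class of them algebraically. Our explicit bijections are of this kind, with arithmetic added, and the pairing in Sec. 2 is an elementary example. An isomorphism that solves a recursive type equation may admit cyclic values. Sec. 4 supplies the well-foundedness needed to exclude them, together with length and type tests. Decoding by a decreasing index is familiar from datatype enumeration [4]. Our successor combines iterative deepening [11] with reversible tree traversal, as used by Lange, McKenzie, and Tapp [12].

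*SMT work.* The closest work is [1], whose encoding also covers rationals and native strings and is mechanised in Rocq. Hakak et al. [10] show that naively combining datatypes and arrays admits cyclic models, and give a decision procedure that excludes them. Our encoding has no recursion through a container. Theorem 5.6 is consistent with the decision procedures of [7, 8], since it concerns fixed representations and does not restrict reductions that depend on the query.

*Lower bounds.* Pakhomov and Zapryagaev [15] study interpretations of Presburger arithmetic in itself, where dimension and growth arguments are central. Lemma 5.4 is what makes such counting available for arbitrary datatype targets. Real-time functional queues exist when representations need not be unique [16]. The cost of uniqueness has been studied for sequences by Sundar and Tarjan [17], and for history-independent queues by Buchbinder and Petrank [18]. Theorem 5.8 is a related restriction for terms that may use linear arithmetic and deep equality.

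## 7 Conclusion

For the core language of Sec. 3.1 and any fixed vocabulary, an exact SMT encoding needs no representability guards. Datatypes and linear integer arithmetic suffice precisely when the vocabulary has no list type whose element type is shallow and has at least two values. Untyped lists never create such an obstruction, whereas the simplest typed lists do.

Our proofs are not mechanised, and we make no claim about solver running times. Two theoretical questions remain open. The first is whether $\mathsf{List}(\mathsf{Bool})$ has a bijective quantifier-free encoding over nonlinear integer arithmetic. The second is whether reversal has a first-order encoding.
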